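# A Short Proof of the Rate-Distortion Function for the Heegard-Berger Problem with Degraded Reconstruction Sets

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider a Heegard-Berger problem with a memoryless pair of sources on finite alphabets. Both decoders need the second source losslessly, one of them also needs a lossy copy of the first, and their side information is arbitrary. Benammar and Zaidi determined the rate-distortion function of this model. We give a short, self-contained proof of their theorem. For the converse, we append the lossless source to the message and show that the two conditional entropies of the resulting variable, one per decoder, are exactly $n$ times the two single-letter expressions of the theorem. For achievability, we apply one rejection-sampling lemma twice, with no typical sets and no Fourier-Motzkin elimination. We also show that the minimum in the formula is attained. The same argument proves their theorem on lossy common reconstruction, where the encoder computes the common reconstruction from the sources.

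## I. Introduction

Wyner and Ziv [1] found the least rate at which a source can be described to a decoder that holds side information. When one description must serve two decoders with different side information, the lossless problem was solved by Sgarro [2]. The lossy problem was posed by Heegard and Berger [3], whose scheme sends a common layer to both decoders, followed by private layers. They proved it optimal for degraded side information.

Later converses relaxed this assumption. Watanabe [4] treated products of two oppositely degraded sources. Timo, Oechtering and Wigger [5] treated a class of conditionally less noisy side information, with one decoder recovering a function of the source losslessly. Benammar and Zaidi [6] then removed every assumption on the side information by ordering the demands instead: the source is a pair $(S_1,S_2)$, both decoders recover $S_2$ losslessly, and Decoder 1 also estimates $S_1$. They later extended the result to a Gray-Wyner network [7].

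In this paper we give a simpler proof of the main theorem of [6]. That theorem expresses the rate-distortion function as a minimum of $\max\{r_1,r_2\}$, where $r_1$ and $r_2$ are single-letter expressions in two auxiliary variables. Our converse shows that, for any function $V$ of the source block, one choice of these variables gives

$$H(V|Y_1^n)=n\,r_1\qquad\text{and}\qquad H(V|Y_2^n)=n\,r_2 .$$

The first equality is the chain rule, and the difference of the two is a telescoping sum. Taking $V$ to be the message together with $S_2^n$, both rate bounds follow from Fano's inequality.

For achievability, the encoder draws each layer with exactly its target distribution, using a simplified form of the sampling protocol of Braverman and Rao [8]. The first layer can then be treated as part of a memoryless source, so the same lemma delivers the second.

No coding theorem or single-letterization result is quoted. Beyond elementary properties of entropy, we use Fano's inequality, Chebyshev's inequality and Carathéodory's theorem.

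### A. Outline and Notation

Section II defines the two models. Section III states the main theorem and compares its proof with earlier ones. Section IV treats common reconstruction. The proofs are in Appendices A and B.

Logarithms are to base 2. We write $[1:n]=\{1,\dots,n\}$, $Y_j^{i}=(Y_{j,1},\dots,Y_{j,i})$ and $Y_{j,i}^n=(Y_{j,i},\dots,Y_{j,n})$. The notation $U-X-Y$ denotes a Markov chain. Conditional pmfs are fixed arbitrarily where the conditioning value has probability zero. An infimum or minimum over the empty set is $+\infty$.

## II. Problem Setup and Definitions

Let $(S_1,S_2,Y_1,Y_2)$ have an arbitrary joint pmf on finite alphabets, and put

$$X=(S_1,S_2),\qquad Z=(X,Y_1,Y_2).$$

Let $Z_1,\dots,Z_n$ be independent copies of $Z$. For $j=1,2$, let $\hat{\mathcal S}_j$ be a finite reconstruction alphabet and $d_j:\mathcal S_j\times\hat{\mathcal S}_j\to[0,\infty)$ a distortion measure, extended to sequences by averaging over the letters.

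*Definition 1:* A code of length $n$ and size $M_n$ has an encoder that maps $X^n$ to a message $W\in[1:M_n]$, and two decoders. Decoder 1 maps $(W,Y_1^n)$ to $(\hat S_1^n,\hat S_{2,1}^n)$, and Decoder 2 maps $(W,Y_2^n)$ to $\hat S_{2,2}^n$. The error probability is

$$P_e^{(n)}=\mathbb P\big(\hat S_{2,1}^n\ne S_2^n\ \text{ or }\ \hat S_{2,2}^n\ne S_2^n\big).$$

*Definition 2:* A rate $R$ is $D_1$-achievable if some sequence of codes satisfies

$$P_e^{(n)}\to0,\qquad \limsup_{n\to\infty}\mathbb E\,d_1(S_1^n,\hat S_1^n)\le D_1,\qquad \limsup_{n\to\infty}\tfrac1n\log M_n\le R .$$

The infimum of these rates is $R(D_1)$.

*Definition 3:* In the common reconstruction model, the encoder also computes from $X^n$ a sequence $\hat S_{2,s}^n\in\hat{\mathcal S}_2^n$. This sequence replaces $S_2^n$ in the definition of $P_e^{(n)}$, and we require in addition that $\limsup_n\mathbb E\,d_2(S_2^n,\hat S_{2,s}^n)\le D_2$. The infimum of the achievable rates is $R(D_1,D_2)$.

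These are the models of [6], with the rate condition written in its usual form. Remark 2 comments on Definition 3.

## III. HB Problem with Degraded Reconstruction Sets and One Distortion

### A. Main Result

*Theorem 1 (Benammar and Zaidi [6, Theorem 1]):* For every memoryless source on finite alphabets and every $D_1\ge0$,

$$
\begin{aligned}
R(D_1)=\min_{\mathcal P}\ \max\big\{&H(S_2|Y_1)+I(U_0U_1;S_1|S_2Y_1),\\
&H(S_2|Y_2)+I(U_0;S_1|S_2Y_2)+I(U_1;S_1|U_0S_2Y_1)\big\},
\end{aligned}\tag{1}
$$

where $\mathcal P$ is the set of finite-valued pairs $(U_0,U_1)$ such that

i) $(U_0,U_1)-(S_1,S_2)-(Y_1,Y_2)$;

ii) $\mathbb E\,d_1\big(S_1,\Phi(U_0,U_1,S_2,Y_1)\big)\le D_1$ for some function $\Phi$.

If $\mathcal P$ is nonempty, the minimum is attained with $|\mathcal U_0|\le|\mathcal X|+3$ and $|\mathcal U_1|\le|\hat{\mathcal S}_1|^{|\mathcal Y_1|}$.

**Proof:** See Appendix A.

*Remark 1:* For any finite-valued pair $(A,B)$ with $(A,B)-X-(Y_1,Y_2)$, define

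$$r_j(A,B)=I(A;X|Y_j)+I(B;X|AY_1),\qquad j=1,2. \tag{2}$$

By the chain rule, the two entries of the maximum in (1) are $r_1(A,B)$ and $r_2(A,B)$ for $A=(U_0,S_2)$ and $B=U_1$, as noted in [6, Remark 2]. We call their maximum the *cost* of $(U_0,U_1)$. The Markov chain gives $I(A;X|Y_j)=I(A;X)-I(A;Y_j)$, so

$$r_1=I(AB;X|Y_1),\qquad r_2-r_1=I(A;Y_1)-I(A;Y_2). \tag{3}$$

Thus $r_1$ is a Wyner-Ziv rate, and $r_2-r_1$ does not involve $B$. The converse is organized around these two facts. □

### B. Discussion

The converse in [6, Appendix A] derives its two bounds separately, while conditioning on $S_2^n$. It applies the Csiszár-Körner sum identity twice, and it needs three intermediate Markov chains to move variables in and out of the conditioning. Two choices remove these steps here.

- We treat $S_2^n$ as part of the message. Both bounds then concern the entropy of a single variable $V$, and the two source components need not be distinguished.
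- We take the private auxiliary variable to be the entire past $Z^{i-1}$. The Wyner-Ziv expansion of $H(V|Y_1^n)$ is then an equality. By (3), only the difference $H(V|Y_2^n)-H(V|Y_1^n)$ remains, and it is found by exchanging one letter of side information at a time.

The telescoping device is not new. It is closely related to the sum identity [9], and Kramer [10] advocated it as a substitute for that identity. The closest use is in [5, Lemmas 1 and 5]. There it is combined with a Wyner-Ziv converse to give a lower bound whose two terms are minimized separately. Our common auxiliary variable is that of [6], up to the direction of time. What we add is the observation that both expressions of (1) can be obtained at once, and exactly, from these two short computations (Lemma 1).

The achievability proof in [6] bins three layers, invokes joint typicality arguments, and applies Fourier-Motzkin elimination to seven rate constraints. We keep the layering of Heegard and Berger [3], but send $(U_0,S_2)$ as one layer and prove a single lemma that serves both layers (Lemma 2). That lemma is a one-way, fixed-length version of the protocol of [8, Section 4]. Random labels are used in the same way in the Wyner-Ziv schemes of Li and Anantharam [11] and of Phan and Khisti [12].

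Lemma 3 is a standard cardinality argument, using Shannon strategies [13] and Carathéodory's theorem; compare [5, Lemma 2]. It justifies the passage to the limit in the converse and the existence of the minimum, both of which are left implicit in [6].

## IV. HB Problem with Degraded Reconstruction Sets and Common Reconstruction

Lemmas 1 and 2 make no reference to a lossless component. They therefore also cover the second model of [6], which imposes Steinberg's common reconstruction constraint [14] on $S_2$.

*Theorem 2 (Benammar and Zaidi [6, Theorem 3]):* For every memoryless source on finite alphabets and all $D_1,D_2\ge0$, the model of Definition 3 has

$$R(D_1,D_2)=\min\Big\{\max_{j=1,2}I(U_0\hat S_2;S_1S_2|Y_j)+I(U_1;S_1S_2|U_0\hat S_2Y_1)\Big\}, \tag{4}$$

where the minimum is over finite-valued $(U_0,U_1,\hat S_2)$ such that

i) $(U_0,U_1,\hat S_2)-(S_1,S_2)-(Y_1,Y_2)$;

ii) $\mathbb E\,d_1\big(S_1,\Phi(U_0,U_1,\hat S_2,Y_1)\big)\le D_1$ for some function $\Phi$;

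iii) $\mathbb E\,d_2(S_2,\hat S_2)\le D_2$.

**Proof:** See Appendix B.

*Remark 2:* In [6, Definition 3], $\hat S_{2,s}^n$ is written as a function of $W$. The coding scheme there computes it from the chosen codeword, hence from $X^n$, and we have adopted that reading. Formula (4) requires it. Indeed, let $S_1$ be constant, let $Y_1=Y_2=S_2$ be a uniform bit, and take Hamming distortions with $D_1=D_2=0$. Then (4) equals $0$, whereas reconstructing $S_2^n$ from $W$ alone needs rate $1$. Our converse holds under either reading. □

## Appendix A
## Proof of Theorem 1

### A. Proof of converse

*Lemma 1:* Let $V$ be a function of $X^n$, and let $Q$ be uniform on $[1:n]$ and independent of $Z^n$. Identify $Z$ with $Z_Q$, and put

$$A=(Q,\,V,\,Y_2^{Q-1},\,Y_{1,Q+1}^n),\qquad B=Z^{Q-1}.$$

Then $(A,B)-X-(Y_1,Y_2)$, and

$$H(V|Y_j^n)=n\,r_j(A,B),\qquad j=1,2. \tag{5}$$

**Proof:** Let $T_i=(Y_2^{i-1},Y_{1,i+1}^n)$, $A_i=(V,T_i)$ and $B_i=Z^{i-1}$. The pair $(A_i,B_i)$ is a function of $X_i$ and of $(Z_k)_{k\ne i}$, and the latter is independent of $Z_i$. Hence

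$$(A_i,B_i)-X_i-(Y_{1,i},Y_{2,i}). \tag{6}$$

Since $V$ is a function of $Z^n$,

$$H(V|Y_1^n)=I(V;Z^n|Y_1^n)\overset{(a)}{=}\sum_{i=1}^n I(V;Z_i|T_iB_iY_{1,i})\overset{(b)}{=}\sum_{i=1}^n I(A_iB_i;X_i|Y_{1,i}). \tag{7}$$

Here $(a)$ is the chain rule, because $(Z^{i-1},Y_1^n)$ and $(T_i,B_i,Y_{1,i})$ consist of the same variables. Step $(b)$ uses the independence of $(T_i,B_i)$ and $Z_i$, and then (6).

Now change $Y_1^n$ into $Y_2^n$ one letter at a time. The $i$th change turns $(T_i,Y_{1,i})$ into $(T_i,Y_{2,i})$, so

$$
\begin{aligned}
H(V|Y_2^n)-H(V|Y_1^n)&=\sum_{i=1}^n\big[H(V|T_iY_{2,i})-H(V|T_iY_{1,i})\big]\\
&=\sum_{i=1}^n\big[I(A_i;Y_{1,i})-I(A_i;Y_{2,i})\big].
\end{aligned}\tag{8}
$$

The last step holds because $H(V|T_i)-H(V|T_iY_{j,i})=I(V;Y_{j,i}|T_i)=I(A_i;Y_{j,i})$, as $T_i$ is independent of $Z_i$.

Finally, $A=(Q,A_Q)$, $B=B_Q$, and $Q$ is independent of $Z_Q$. So (6) gives the stated Markov chain, and by (3) the sums in (7) and (8) equal $nr_1$ and $n(r_2-r_1)$. □

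Let $R$ be $D_1$-achievable, and apply Lemma 1 to the $n$th code with $V=(W,S_2^n)$. By Fano's inequality, for $j=1,2$,

$$n\,r_j(A,B)=H(W S_2^n|Y_j^n)\le\log M_n+1+nP_e^{(n)}\log|\mathcal S_2|. \tag{9}$$

Take $U_0=A$ and $U_1=B$. Since $A$ determines $S_2=S_{2,Q}$, the cost of this pair is $\max_j r_j(A,B)$. Since $(A,B,Y_1)$ determines $(Q,W,Y_1^n)$, it determines $\hat S_{1,Q}$. This defines a function $\Phi$ whose expected distortion is that of the code.

We thus have a sequence of pairs satisfying i), whose costs have upper limit at most $R$ and whose distortions have upper limit at most $D_1$. By Lemma 3 below, some member of $\mathcal P$ has cost at most $R$.

### B. Proof of achievability

In the next lemma, $G$ is the encoder's observation, $U$ is the description, and $L$ is a decoder's observation. The encoder does not depend on $L$, so it can serve several decoders.

*Lemma 2:* Let $(G,U)$ be finite-valued and let $\rho>0$. For each $n$ there are a random variable $\Omega$ and an encoder that maps $(G^n,\Omega)$ to a sequence $U^n$ and a message in $[1:\lceil2^{n\rho}\rceil]$, with the following property. Let $L$ be finite-valued with $U-G-L$ and $I(U;G|L)<\rho$, and let $(G^n,L^n)$ be i.i.d. according to $P_{GL}$ and independent of $\Omega$. Then

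a) $(G^n,L^n,U^n)$ is i.i.d. according to $P_{GLU}$;

b) $U^n$ can be recovered from the message, $L^n$ and $\Omega$, with error probability tending to $0$.

**Proof:** Put $N=|\mathcal U|^n$ and $M=\lceil2^{n\rho}\rceil$. Write $P(\cdot|G^n)$ and $P(\cdot|L^n)$ for the conditional pmfs on $\mathcal U^n$ given by the $n$-fold products of $P_{U|G}$ and $P_{U|L}$. Let $\Omega=(u_k,t_k,m_k)_{k\ge1}$, where all entries are independent, $u_k$ is uniform on $\mathcal U^n$, $t_k$ is uniform on $[0,1]$, and the label $m_k$ is uniform on $[1:M]$.

*Encoding:* Let $K$ be the first $k$ with $t_k\le P(u_k|G^n)$. The encoder sets $U^n=u_K$ and sends $m_K$.

Given $(G^n,L^n)$, each trial passes this test with $u_k=u$ with probability $P(u|G^n)/N$. So $K$ is geometric with mean $N$, and $U^n$ has conditional pmf $P(\cdot|G^n)$. This proves a).

*Decoding:* Choose $\rho'$ with $I(U;G|L)<\rho'<\rho$, and put $\gamma=2^{n\rho'}$. Call $k$ *plausible* if $t_k\le\gamma P(u_k|L^n)$. The decoder outputs $u_k$ for the first plausible $k$ carrying the received label, or any sequence if there is none. It can fail in only two ways.

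First, $K$ may not be plausible. Then $P(U^n|G^n)>\gamma P(U^n|L^n)$, that is,

$$\frac1n\sum_{i=1}^n\log\frac{P_{U|G}(U_i|G_i)}{P_{U|L}(U_i|L_i)}>\rho'.$$

By a), the summands are i.i.d. with mean $H(U|L)-H(U|G)=I(U;G|L)<\rho'$. The probability of this event tends to $0$ by Chebyshev's inequality.

Second, some plausible $k<K$ may have $m_k=m_K$. Given $(G^n,L^n)$, trial $k$ is plausible with probability at most $\gamma/N$, independently of the event $\{K\ge k\}$, which depends only on earlier trials. The labels are independent of everything else. Hence this failure has probability at most

$$\frac1M\sum_{k\ge1}\mathbb P(K\ge k,\ k\text{ plausible})\le\frac1M\cdot\frac\gamma N\cdot\mathbb E K=\frac\gamma M\longrightarrow0 .$$

This proves b). □

Fix $(U_0,U_1)\in\mathcal P$ with its function $\Phi$. Put $A=(U_0,S_2)$ and $B=U_1$, and choose

$$\rho_0>\max_j I(A;X|Y_j),\qquad \rho_1>I(B;X|AY_1).$$

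*Common layer:* Apply Lemma 2 with $(G,U,L)=(X,A,Y_j)$ and rate $\rho_0$. One message lets both decoders recover $A^n$ with probability tending to $1$. By a), the $S_2$-components of $A^n$ equal $S_2^n$ almost surely. Each decoder outputs these components of its estimate of $A^n$.

*Private layer:* By a), $(X^n,A^n,Y_1^n)$ is i.i.d. We may therefore apply Lemma 2 again, with an independent $\Omega'$, rate $\rho_1$, and

$$G=(X,A),\qquad U=B,\qquad L=(A,Y_1).$$

Here $U-G-L$ holds by i), and $I(U;G|L)=I(B;X|AY_1)$. Decoder 1 uses its estimate of $A^n$ in place of $A^n$, and so recovers $B^n$ with probability tending to $1$. It then applies $\Phi$ letter by letter to its estimates and $Y_1^n$.

*Fixing the randomness:* Let $\mathcal E$ be the event that a decoder's estimate of $S_2^n$ is wrong or that $d_1(S_1^n,\hat S_1^n)>D_1+n^{-1/3}$. Since $(X^n,A^n,B^n,Y_1^n)$ is i.i.d. with the chosen law, Chebyshev's inequality and b) give $\mathbb P(\mathcal E)\to0$.

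Almost surely, both encoder searches terminate on each of their finitely many inputs. Fix a value of $(\Omega,\Omega')$ for which they do, and for which the conditional probability of $\mathcal E$ is at most $\mathbb P(\mathcal E)$. The resulting deterministic code has rate $\rho_0+\rho_1+o(1)$ and satisfies

$$P_e^{(n)}\le\mathbb P(\mathcal E),\qquad \mathbb E\,d_1(S_1^n,\hat S_1^n)\le D_1+n^{-1/3}+\mathbb P(\mathcal E)\max d_1 .$$

By (2), $\rho_0+\rho_1$ can be taken arbitrarily close to the cost of $(U_0,U_1)$. So $R(D_1)$ is at most the cost of every member of $\mathcal P$.

### C. Existence of the minimum

*Lemma 3:* Consider a sequence of triples $(U_0,U_1,\Phi)$, with $U_0,U_1$ finite-valued and satisfying i). Suppose that their costs have upper limit at most $R$ and their distortions have upper limit at most $D_1$. Then some member of $\mathcal P$ that obeys the cardinality bounds of Theorem 1 has cost at most $R$.

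**Proof:** We first reduce the alphabets of each triple. Replace $U_1$ by the map $y\mapsto\Phi(U_0,U_1,S_2,y)$, an element of $\hat{\mathcal S}_1^{\mathcal Y_1}$, and use $U_1(Y_1)$ as the estimate. The distortion is unchanged. The new $U_1$ is a function of the old $(U_0,U_1,S_2)$, so i) still holds and, by data processing, the cost does not increase.

Next let $p_u$ be the conditional pmf of $(X,U_1)$ given $U_0=u$. Consider the following $|\mathcal X|+2$ numbers: all but one of the entries of $P_X$, the distortion, and

$$H(X|Y_j)-r_j=H(X|U_0S_2Y_j)-I(U_1;X|U_0S_2Y_1),\qquad j=1,2.$$

Each is an average, with weights $P_{U_0}(u)$, of a quantity determined by $p_u$ and the fixed channel $P_{Y_1Y_2|X}$. Carathéodory's theorem states that a convex combination of points of $\mathbb R^d$ is a convex combination of at most $d+1$ of them. So, keeping the $p_u$ and the channel, we can choose new weights with at most $|\mathcal X|+3$ nonzero entries that preserve all these numbers. This preserves the source law, the cost and the distortion.

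All the triples now have the same alphabets and the same estimator. Their pmfs $P_{U_0U_1|X}$ lie in a compact set on which cost and distortion are continuous. Any limit point has the required properties. □

Parts A and B show that $R(D_1)$ is the infimum of the cost over $\mathcal P$. If $\mathcal P$ is nonempty, Lemma 3 applied to a minimizing sequence shows that this infimum is attained within the stated cardinality bounds. This proves Theorem 1. □

## Appendix B
## Proof of Theorem 2

The expression minimized in (4) is $\max_j r_j(A,B)$ with $A=(U_0,\hat S_2)$ and $B=U_1$. We now call this the cost.

### A. Proof of converse

Apply Lemma 1 with $V=(W,\hat S_{2,s}^n)$, which is a function of $X^n$. Fano's inequality gives (9) with $\hat S_{2,s}^n$ and $|\hat{\mathcal S}_2|$ in place of $S_2^n$ and $|\mathcal S_2|$. Take $U_0=A$, $U_1=B$ and $\hat S_2=\hat S_{2,s,Q}$, which is a function of $A$, and define $\Phi$ as before. Then i) holds, and both expected distortions equal those of the code.

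The proof of Lemma 3 applies with $(U_0,\hat S_2)$ in place of $(U_0,S_2)$. Now $p_u$ is the conditional pmf of $(X,\hat S_2,U_1)$, and we preserve one more average, $\mathbb E\,d_2(S_2,\hat S_2)$, so that $|\mathcal U_0|\le|\mathcal X|+4$. Hence, for every achievable $R$, some triple satisfying i)–iii) has cost at most $R$. The same lemma shows that the minimum in (4) is attained whenever such triples exist.

### B. Proof of achievability

Use the two layers of Appendix A-B with $A=(U_0,\hat S_2)$ and $B=U_1$. The encoder takes $\hat S_{2,s}^n$ to be the $\hat S_2$-components of $A^n$. Each decoder takes the same components of its estimate of $A^n$.

Let $\mathcal E$ be the event that a decoder disagrees with $\hat S_{2,s}^n$, that $d_1(S_1^n,\hat S_1^n)>D_1+n^{-1/3}$, or that $d_2(S_2^n,\hat S_{2,s}^n)>D_2+n^{-1/3}$. Lemma 2 and Chebyshev's inequality again give $\mathbb P(\mathcal E)\to0$. Fix $(\Omega,\Omega')$ as before. Then $\hat S_{2,s}^n$ is a function of $X^n$, and the resulting codes meet all the requirements of Definition 3 at any rate above the cost. □
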